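# Learning Descriptive Single-Occurrence Regular Expressions in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** A single-occurrence regular expression (SORE) is *descriptive* of a sample if its language is inclusion-minimal among the SORE languages that contain the sample. Freydenberger and Kötzing stated an $O(nm)$ bound for finding one, where $n$ is the number of letters and $m$ the number of edges in the single-occurrence automaton of the sample.

We solve the problem deterministically in time $O(m\log^2 n)$, and by an always correct randomized algorithm in expected time $O(m\log n)$. Both bounds are optimal up to the logarithmic factors. We also give a four-word sample on which the earlier algorithm does not return a descriptive expression.

**Keywords** single-occurrence regular expression, descriptive generalization, series-parallel order, loop nesting

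## 1 Introduction

This paper continues the work of Bex et al. [1] and of Freydenberger and Kötzing [6] on inferring XML element type declarations from positive examples. The task is to generalize a finite set of words as little as possible, using a regular expression in which no letter occurs twice. The sample is first summarized by a graph, its single-occurrence automaton (SOA), with $n$ letters and $m$ edges. This graph is then turned into an expression.

The algorithm `RWR` of [1] does so in time $O(n^5)$, but its output need not be inclusion-minimal, as shown in [6]. The main result of [6] (Theorem 27) states that the algorithm `Soa2Sore` finds an inclusion-minimal, or *descriptive*, SORE in time $O(nm)$. Later work has considered richer expressions, for example with interleaving [11]. We know of no better published bound for descriptive SOREs.

Our main contribution is the algorithm `FastSore` (Theorem 13). It computes a descriptive SORE for every SOA in deterministic time $O(m\log^2 n)$, or in expected time $O(m\log n)$, and it preserves the strongly connected components of the input. The correctness proof is independent of the one in [6].

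`Soa2Sore` rescans the graph after every contraction and for every level of nested loops. We avoid the first cost by choosing the order of the letters before placing any operators `?` and `+`. We avoid the second by growing all loops around one letter from the inside out, in a single linear-time pass. These loops need not be strongly connected in the input. The central step of the proof shows that every competing expression has to contain them nevertheless.

Several ingredients have precedents. Comparing SOREs through their graphs, and solving and contracting loops recursively, follows [1,6]; see also the structure theory of Caron and Ziadi [3]. Decomposing a loop at its entries is due to Steensgaard [9] (see also [7]), and our cells are a variant of layering partitions [4]. Random centres were used for strong connectivity by Roditty and Zwick [8]. Building a minimal completion one vertex at a time is familiar from cographs [5].

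Section 2 collects definitions and basic facts, and Section 3 examines `Soa2Sore`. Section 4 treats automata without nested loops, and Section 5 the general case. Section 6 lists open problems.

## 2 Preliminaries

Graphs are directed and given by adjacency lists, and paths may repeat vertices. We write $G[X]$ for the subgraph induced by $X$. A set $X$ is *strongly connected* if $G[X]$ is, and *nontrivial* if $|X|\ge2$. An *entry* of $X$ is a vertex of $X$ with a predecessor outside $X$, and an *exit* is one with a successor outside $X$.

### 2.1 SOREs, SOAs and Descriptivity

**Definition 1** *A* SOA *over $\Sigma$ is a graph on $\Sigma\cup\{\mathtt{src},\mathtt{snk}\}$ in which no edge enters $\mathtt{src}$, no edge leaves $\mathtt{snk}$, and each vertex is on a path from $\mathtt{src}$ to $\mathtt{snk}$. Its language consists of the words spelled by these paths.*

*A* SORE *is a regular expression with at most one occurrence of each letter. A SORE $\delta$ is* descriptive *of $L$ if $L\subseteq\mathcal L(\delta)$ and no SORE $\gamma$ satisfies $L\subseteq\mathcal L(\gamma)\subsetneq\mathcal L(\delta)$.*

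The SOA of a sample is the least SOA that accepts it.

A SORE that generates a nonempty word can be written without $\varepsilon$ and $\emptyset$ as a binary tree. The leaves are letters, the inner nodes are unions or concatenations, and any node may carry the *marks* $?$ (option) and $+$ (iteration). We identify a node with its subexpression and, in set notation, with its set of letters. A node $\beta$ is *nullable* if $\varepsilon\in\mathcal L(\beta)$. The first and last letters of its words form the sets $\mathrm{first}(\beta)$ and $\mathrm{last}(\beta)$.

The SOA $G(\alpha)$ of a SORE $\alpha$ has edges from $\mathtt{src}$ to $\mathrm{first}(\alpha)$, from $\mathrm{last}(\alpha)$ to $\mathtt{snk}$, and from $\mathtt{src}$ to $\mathtt{snk}$ if $\alpha$ is nullable. In addition, each concatenation $\beta_1\beta_2$ *generates* the edges $\mathrm{last}(\beta_1)\times\mathrm{first}(\beta_2)$, and each mark $+$ on a node $\beta$ generates $\mathrm{last}(\beta)\times\mathrm{first}(\beta)$.

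We have $\mathcal L(G(\alpha))=\mathcal L(\alpha)$, and language inclusion between SOAs is equivalent to graph inclusion [6, Lemmas 9–11]. So $\delta$ is descriptive of $\mathcal L(A)$ exactly if $A\subseteq G(\delta)$, and $A\subseteq G(\gamma)\subseteq G(\delta)$ implies $G(\gamma)=G(\delta)$.

The following facts are standard. The last is a variant of the star normal form [2].

**Lemma 2** *Let $\alpha$ be a SORE.*

1. *The entries of a node $\beta$ in $G(\alpha)$ are the letters of $\mathrm{first}(\beta)$, and they all have the same predecessors outside $\beta$. The dual holds for exits and $\mathrm{last}(\beta)$.*
2. *Erasing the letters of a nullable node from a word of $\mathcal L(\alpha)$ gives a word of $\mathcal L(\alpha)$.*
3. *A node marked $+$ is strongly connected in $G(\alpha)$. Every nontrivial strongly connected set $U$ lies in a node $\beta$ marked $+$ such that $U$ meets both $\mathrm{first}(\beta)$ and $\mathrm{last}(\beta)$.*
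4. *If the root of $\alpha$ is marked $+$, then $G(\alpha)$ without the edge $(\mathtt{src},\mathtt{snk})$ is the graph of a SORE whose root is marked $+$.*

*Proof.* (1) Edges into $\beta$ from outside exist. They come in products whose second factor is $\mathrm{first}(\beta')$ for a node $\beta'\supseteq\beta$, and $\mathrm{first}(\beta')\cap\beta$ is empty or equal to $\mathrm{first}(\beta)$.

(2) In a derivation of the word, let each use of the node produce $\varepsilon$.

(3) The first statement is immediate. For the second, take a closed path with vertex set $U$, and the lowest node $\beta$ at or below which all its edges are generated. Suppose that no edge of the path is generated by a mark on $\beta$. Then none leads from the right child of $\beta$ to the left one. So the path is generated within one child, a contradiction.

(4) Put $\beta^\circ=\beta$ if $\beta$ is not nullable. Otherwise remove the marks from the root of $\beta$. If the result is not nullable, it is $\beta^\circ$. If it is nullable, put $\beta^\circ=\beta_1^\circ\mid\beta_2^\circ$, where $\beta_1,\beta_2$ are the children. By induction, $\beta^\circ$ is not nullable and has the same first and last letters as $\beta$. It generates the same edges, except possibly for some missing ones in $\mathrm{last}(\beta)\times\mathrm{first}(\beta)$. Take $(\alpha^\circ)^+$. □

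### 2.2 Series-Parallel Orders

Write $u<_\alpha v$ if the lowest common ancestor of $u$ and $v$ is a concatenation with $u$ on the left. An edge $(u,v)$ of $G(\alpha)$ is *forward* if $u<_\alpha v$. All other edges between letters are generated by marks. Every maximal chain spells a word of $\mathcal L(\alpha)$, so $<_\alpha$ is the transitive closure of the forward edges. Every node is a *module* of this order: an outside letter is below all of its letters, above all of them, or incomparable to all of them.

The order $<_\alpha$ is series-parallel, that is, built from single elements by series and parallel composition. Such orders and their restrictions satisfy the following rule [10].

**(N)** If $x<v$, $x<z$ and $y<z$, where $x,y$ are incomparable and $v,z$ are incomparable, then $y<v$.

A series-parallel order has a unique *canonical tree*, in which series nodes and parallel nodes alternate. Every SORE with this order arises from the canonical tree by bracketing the lists of children and adding marks.

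### 2.3 Splits

A split divides the body of a loop into a prefix part, a mandatory middle and a suffix part.

**Definition 3** *Let $A$ be a SOA and $X$ a nonempty set of letters. A* split *of $X$ is a partition $(P,M,Q)$ of $X$, with $P$ and $Q$ possibly empty, such that:*

- *(S1) all predecessors of letters of $Q$ are in $M\cup Q$, and all successors of letters of $P$ are in $P\cup M$;*
- *(S2) every letter of $M$ is an entry of $X$;*
- *(S3) every letter of $M$ is joined to an exit of $X$ by a possibly empty undirected path, all of whose edges have their heads in $Q$.*

*A supergraph of $A$* respects *the split if it satisfies (S1). A set $B\subseteq X$ is* closed *if it contains all $A$-predecessors of $B\cap Q$ and all $A$-successors of $B\cap P$.*

Under (S1) there is no edge from $P$ to $Q$. Hence a strongly connected subset of $X\setminus M$ lies in $P$ or in $Q$. Also, a path that enters and then leaves $X$ meets $M$. In particular, $M\neq\emptyset$.

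**Lemma 4** *Let $G(\gamma)\supseteq A$ respect a split of $X$, and let $\beta\subseteq X$ be a node of $\gamma$ that meets $M$. Then $\mathrm{first}(\beta)\subseteq P\cup M$, $\mathrm{last}(\beta)\subseteq M\cup Q$, and $\beta$ is closed. Moreover, the letters of $\mathrm{first}(\beta)$ have a common predecessor $x\notin X$, and those of $\mathrm{last}(\beta)$ have a common successor $y\notin\beta\cup P\cup M$.*

*Proof.* By (S2) and Lemma 2(1), $x$ exists. By (S1), $\mathrm{first}(\beta)$ avoids $Q$. Thus $\beta$ contains all predecessors of $\beta\cap Q$.

Follow the path of (S3) from a letter of $\beta\cap M$. If it stays in $\beta$, then $\beta$ has an edge to some $y\notin X$. Otherwise one of its edges has exactly one end in $\beta$. The head $y$ of this edge is in $Q$, so $y$ is the end outside $\beta$. In both cases, Lemma 2(1) makes $y$ a successor of all of $\mathrm{last}(\beta)$. By (S1), $\mathrm{last}(\beta)$ avoids $P$, so $\beta$ contains all successors of $\beta\cap P$. □

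## 3 Descriptivity versus Soa2Sore

Two observations explain why we do not build on `Soa2Sore`. They refer to Algorithm 2 and Theorem 27 in the authors' manuscript of [6], and are not used later.

**Proposition 5** *On the SOA of $S=\{ax,x,by,y\}$, the output of `Soa2Sore` is not descriptive.*

*Proof.* The subroutine "addEpsilon" creates a single $\varepsilon$-vertex, with successors $x$ and $y$. No exclusive set is nontrivial. The pairs with maximal common reach are $\{a,\varepsilon\}$ and $\{b,\varepsilon\}$, and by symmetry we assume that the first is merged.

Now $x$ is exclusive to the merged vertex, and the two are contracted to $a?x?$. This vertex has edges to $y$ and $\mathtt{snk}$, and is merged with $b$. The output is equivalent to $(a?x?\mid b)y?$, which generates $a\notin S$. But $S=\mathcal L(a?x\mid b?y)$. □

Theorem 27 of [6] also asserts that the strongly connected components and the successors of the source are both preserved. No algorithm can guarantee both, and ours preserves the components.

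**Proposition 6** *Let $\mathcal L(\alpha)\supseteq\{ac,bc,abc\}$. If $G(\alpha)$ has no nontrivial strongly connected set, then $c\in\mathrm{first}(\alpha)$.*

*Proof.* Only leaves can be marked $+$, so $a<_\alpha b<_\alpha c$. As $b\in\mathrm{first}(\alpha)$, the left child of the lowest common ancestor of $a$ and $b$ is nullable. It does not contain $c$. Apply Lemma 2(2) to $ac$. □

## 4 SOREs for Flat SOAs

This section solves the problem that remains once all inner loops have been contracted.

**Definition 7** *A* flat SOA *is a SOA $H$ with a partition $(P,M,Q)$ of its letters such that every nontrivial strongly connected set meets $M$, and either $P=M=\emptyset$ (the* acyclic case*) or the partition is a split (the* loop case*).*

*A SORE $\alpha$ with the same letters* fits *$H$ if $H\subseteq G(\alpha)$ and every nontrivial strongly connected set of $G(\alpha)$ meets $M$. In the loop case we also require that $G(\alpha)$ respects the split, that $\alpha$ is not nullable, and that its root is marked $+$.*

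Let $F$ consist of the edges of $H$ between distinct letters that are not in $(M\cup Q)\times(P\cup M)$. These edges run within $P$, from $P$ to $M$, from $M$ to $Q$, or within $Q$, so $F$ is acyclic. Along $F$, each letter of $P$ reaches $M$. In the loop case, each letter of $Q$ is reached from $M$.

### 4.1 The Algorithm for Flat SOAs

We use two subroutines.

**Extending an order.** The subroutine "insertMax$(v,N)$" adds a maximal element $v$ to a series-parallel order, above a given set $N$.

The order is stored as a tree of *blocks* with an empty root. The other blocks partition the elements, and each carries a series-parallel order. Elements of different blocks satisfy $u<w$ exactly if the block of $u$ is an ancestor of the block of $w$. We maintain the invariant that each nontrivial block is a parallel composition and has a child.

A canonical tree is converted to this form in linear time. A parallel node yields the union of the forests of its children. A series node with children $Z_1,\dots,Z_k$ yields a path of blocks $Z_1,\dots,Z_{k-1}$, with the forest of $Z_k$ attached at its end. Conversely, a subtree of blocks is the series composition of its root with the parallel composition of the subtrees of its children.

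To insert $v$, let $b$ be a deepest block that meets $N$, or the root if $N=\emptyset$.

- If all blocks that meet $N$ are on the path from the root to $b$, attach $\{v\}$ as a child of $b$.
- Otherwise, let $\ell$ be the lowest common ancestor of $b$ and all blocks off this path that meet $N$. At least two of the subtrees rooted at children of $\ell$ meet $N$. Merge all such subtrees into one block, a child of $\ell$, and attach $\{v\}$ as its child.

The subroutine "insertMin" is the dual.

**Uncrossing arcs.** Consider positions $0,\dots,k$ on a line. An *arc* is a pair $(a,c)$ with $a<c$. Arcs $(a,c)$ and $(b,d)$ *cross* if $a<b<c<d$. For a set $D$ of arcs, $a\leadsto_D c$ means that there is a possibly empty path of arcs from $a$ to $c$.

The subroutine "uncross$(R)$" starts with $D=\emptyset$ and regards the arcs of $R$ as *requests*. For $c=1,\dots,k$, if some request ends in $c$, it does the following.

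1. Let $a$ be the least tail of a request that ends in $c$. Call $b<c$ *busy* if it is the tail of a current request. Let $b^*$ be the largest busy position with $a\leadsto_D b^*$.
2. Add $(b,c)$ to $D$ for every busy $b\ge b^*$.
3. Delete the requests that end in $c$. Replace each remaining request $(b,d)$ with $b^*<b<c$ by $(c,d)$.

Finally it returns $D$.

**Series nodes.** Let $Z$ be a series node with children $Z_1,\dots,Z_k$. Its *gaps* are $0,\dots,k$, where gap $i$ follows $Z_i$ and precedes $Z_{i+1}$. If $Z$ avoids $M$, we arrange the gaps in their natural order. Otherwise exactly one child $Z_\mu$ will meet $M$, and we arrange the gaps as
$$\mu,\ \mu+1,\ \dots,\ k,\ 0,\ 1,\ \dots,\ \mu-1 .$$
Arcs and "uncross" refer to this arrangement.

Numerically, an arc $(a,c)$ can now have $a<c$ or $a>c$. In the first case it is a *$?$-arc* and stands for $(Z_{a+1}\cdots Z_c)?$. In the second it is a *$+$-arc* and stands for $(Z_{c+1}\cdots Z_a)^+$. The interval of a $+$-arc always contains $Z_\mu$, and that of a $?$-arc never does. Rotation preserves crossings. So a set of arcs is non-crossing exactly if its intervals are pairwise nested or disjoint, and it can then be realized by brackets and marks.

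The set $R_Z$ consists of the following pairs, omitting those with equal components:

- (R1) $(i,j-1)$ if $i\ne j$ and $H$ has an edge from $Z_i$ to $Z_j$;
- (R2) $(0,j-1)$ if $Z_j$ contains an entry of $Z$ in $H$, and $(i,k)$ if $Z_i$ contains an exit of $Z$ in $H$;
- (R3) $(i-1,i)$ if $Z_i$ avoids $M$ and the expression already built for it is nullable;
- (R4) $(k,0)$ if $Z$ is already marked $+$.

**Parallel nodes.** Link two children of a parallel node if $H$ has an edge between them, in either direction. A *group* is a connected component with at least two children.

**Algorithm 1:** `Flat2Sore`$(H)$

```
 1  start with the antichain M;
 2  for v in P, in reverse topological order of F:
        insertMin(v, F-successors of v);
 3  for v in Q, in topological order of F:
        insertMax(v, F-predecessors of v);
 4  build the canonical tree of the resulting order <;
 5  mark + each leaf with a self-loop in H and, in the loop case, the root;
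 6  for each inner node Z (first those avoiding M, bottom-up,
                           then those meeting M, top-down):
 7      if Z is parallel:
 8          if Z is marked +, mark all its children +;
 9          bracket each group; mark it and its members +;
10      else:
11          D_Z := uncross(R_Z); realize D_Z by brackets and marks;
12          if Z meets M and gap μ reaches gap μ-1 in D_Z, mark Z_μ with +;
13  if (src, snk) is an edge of H, mark the root with ?;
14  complete the bracketing arbitrarily and return the expression;
```

**Theorem 8** *On a flat SOA $H$ with $h$ edges, `Flat2Sore` runs in time $O(h\log h)$ and returns a SORE $\delta$ that fits $H$. If $\gamma$ fits $H$ and $G(\gamma)\subseteq G(\delta)$, then $G(\gamma)=G(\delta)$.*

**Example 9** For the sample $\{abc,a,c\}$, the order is $a<b<c$. The entry $c$ and the exit $a$ give the crossing requests $(0,2)$ and $(1,3)$. Uncrossing returns $(0,2)$, $(1,2)$ and $(2,3)$, and the result is $(ab?)?c?$.

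### 4.2 Proof of Theorem 8

We first analyze the two subroutines.

**Lemma 10** *Among all series-parallel extensions that leave the old order unchanged and add $v$ as a maximal element above $N$, "insertMax" produces the one with the least set of elements below $v$. On orders with at most $h$ elements, it takes amortized time $O((1+|N|)\log h)$.*

*Proof.* The subroutine produces such an extension and keeps the invariant. Let $B$ be the set below $v$ in any such extension.

Suppose that $B$ meets a nontrivial block, the parallel composition of $b_1$ and $b_2$, say in $x\in b_1$. Take $z$ in a child block. If $z\in B$, the whole block is in $B$. Otherwise $z$ and $v$ are incomparable, so (N) gives $b_2\subseteq B$ and then $b_1\subseteq B$. Hence $B$ contains all blocks that meet $N$, and all their ancestors. This settles the first case of the subroutine.

In the second case, $B$ contains the roots of the merged subtrees. Let $z$ be in a non-root block of one of these subtrees. Take $x$ in its root and $y$ in the root of another. Then $x<z$, $x<v$ and $y<v$, and $y$ is incomparable to $x$ and $z$. By (N), $z$ and $v$ are comparable, so $z\in B$.

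For the running time, regard a merged block as a new leaf and ignore the subtrees it replaces. The tree then only gains leaves, at most two per insertion. Pointers to the $2^i$-th ancestors answer ancestor and lowest common ancestor queries in time $O(\log h)$. A union-find structure maps elements to blocks. Merging is charged to the blocks it destroys. □

**Lemma 11** *In time $O(k+|R|)$, "uncross" returns a non-crossing set $D$ with $R\subseteq{\leadsto_D}$. Let $D'$ be non-crossing with $R\subseteq{\leadsto_{D'}}$, and suppose that $a\leadsto_{D'}p$ implies $a\leadsto_D p$ whenever $p<k$. Then $D\subseteq{\leadsto_{D'}}$.*

*Proof.* Call a position *visible* if it is not strictly inside an arc added so far. A path cannot jump over a visible position. Step 3 keeps the tails of all requests visible, so step 2 creates no crossing.

A deleted request $(b,c)$ with $b\ge b^*$ is added to $D$. If $a\le b<b^*$, the path from $a$ to $b^*$ passes through $b$, so $b\leadsto_D c$. When $(b,d)$ is replaced by $(c,d)$, the arc $(b,c)$ is added. Hence $R\subseteq{\leadsto_D}$.

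In a non-crossing set, paths from $a$ to $c$ and from $b$ to $d$, where $a\le b\le c\le d$, share a position. Otherwise the second path would start strictly inside an arc of the first and could never leave it.

We show by induction that all requests and all added arcs lie in $\leadsto_{D'}$. In round $c$, let $b\ge b^*$ be busy, with request $(b,d)$. The $D'$-paths for $(a,c)$ and $(b,d)$ share a position $p\in[b,c]$, so $b\leadsto_{D'}c$. Now let $b>b^*$. If $p<c$, then $a\leadsto_D p$, by arcs of earlier rounds. This path passes through $b$, contrary to the choice of $b^*$. So $p=c$, and $c\leadsto_{D'}d$, as required for the new request.

For the running time, keep the visible positions before $c$ on a stack. With each position $b$, store the least position $\mathrm{lo}(b)$ that reaches it and the largest head $\mathrm{hi}(b)$ of a request it has held. A stacked position is busy exactly if $\mathrm{hi}(b)\ge c$.

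Let $a_0$ be least with $(a_0,c)\in R$. Then $a$ is the first visible position from $a_0$ on, and $a_0\leadsto_D a$. So for $b\ge a$ we have $a\leadsto_D b$ exactly if $\mathrm{lo}(b)\le a_0$. We therefore pop positions until the top one is busy and passes this test; it is $b^*$. On the way we add the arcs and update $\mathrm{lo}(c)$ and $\mathrm{hi}(c)$. Each position is popped at most once. □

Next, consider the order $<$ built in lines 1–3. It contains $F$, and $M$ is an antichain. Every letter of $P$ is below a letter of $M$, and in the loop case every letter of $Q$ is above one. This has three consequences.

- **(O1)** No letter of $M\cup Q$ is below a letter of $P\cup M$. So a series node that meets $M$ has exactly one child $Z_\mu$ that meets $M$. The earlier children lie in $P$ and the later ones in $Q$.
- **(O2)** A module that avoids $M$ lies in $P$ or in $Q$. Indeed, if it meets $P$, all of it is below a letter of $M$.
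- **(O3)** If a parallel node meets $M$, so do all its children. Otherwise one child, and hence the whole node, would be comparable to a letter of $M$ outside the node.

Call a SORE *saturated* if a canonical node $Z$ is marked $+$ whenever a mark above it generates $\mathrm{last}(Z)\times\mathrm{first}(Z)$. Adding such marks does not change the graph. Call $\alpha$ *tame* if it is saturated, its order is $<$, no node that meets $M$ is nullable, and every inner node marked $+$ meets $M$.

Even without saturation, the other conditions imply
$$\mathrm{first}(\beta)\subseteq P\cup M\quad\text{and}\quad\mathrm{last}(\beta)\subseteq M\cup Q\qquad\text{for all nodes }\beta\text{ that meet }M. \tag{1}$$
To see this, suppose $v\in\mathrm{first}(\beta)\cap Q$, and take $u\in M$ with $u<v$. As $\beta$ is a module and $M$ an antichain, $u\in\beta$. Then the left child of the lowest common ancestor of $u$ and $v$ is nullable and meets $M$, a contradiction. The other inclusion is dual.

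For a tame $\alpha$ and a series node $Z$, consider the nodes of $\alpha$ that consist of one or more consecutive children of $Z$. Take the $?$-arcs of those that are nullable, and the $+$-arcs of those that meet $M$ and are marked $+$. These arcs do not cross. Write $\leadsto_\alpha$ for their reachability relation.

**Lemma 12** *Let $\alpha$ be tame, let $Z$ be a series node, and let $u\in Z_i$ and $v\in Z_j$.*

1. *$v\in\mathrm{first}(Z)$ iff $v\in\mathrm{first}(Z_j)$ and $0\leadsto_\alpha j-1$. Likewise, $u\in\mathrm{last}(Z)$ iff $u\in\mathrm{last}(Z_i)$ and $i\leadsto_\alpha k$.*
2. *For $i\neq j$, $(u,v)$ is an edge of $G(\alpha)$ iff $u\in\mathrm{last}(Z_i)$, $v\in\mathrm{first}(Z_j)$ and $i\leadsto_\alpha j-1$.*

*Proof.* By the arrangement of the gaps, a path contains exactly one $+$-arc if its end is numerically smaller than its start, and none otherwise.

Let a node $\beta$ consist of $Z_{p+1},\dots,Z_q$, and let $p<i\le q$. Then $\mathrm{last}(Z_i)\subseteq\mathrm{last}(\beta)$ holds exactly if $?$-arcs lead from $i$ to $q$. For one direction, the right siblings on the way from $Z_i$ up to $\beta$ must be nullable. For the other, apply Lemma 2(2). The dual holds for first letters. Taking $\beta=Z$ proves the first statement.

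In the second statement, the conditions on $u$ and $v$ are necessary by Lemma 2(1). For $i<j$, an edge $(u,v)$ is generated by the concatenation at the lowest common ancestor, which gives a path of $?$-arcs from $i$ to $j-1$. Conversely, such a path gives the edge by Lemma 2(2).

For $i>j$, the edge exists exactly if a mark generates it. By saturation, we may take this mark on a node $\beta$ as above. This amounts to $?$-arcs from $i$ to $q$, the $+$-arc $(q,p)$, and $?$-arcs from $p$ to $j-1$. □

Call the arc from the first gap of the arrangement to the last one *extreme*. The arcs that occur in Lemma 12 are precisely the non-extreme ones.

*Proof of Theorem 8.*

**Termination and running time** We first check that the pairs in $R_Z$ are arcs. An edge of $F$ has $i<j$, and $i<\mu<j$ is excluded by (S1). For an edge outside $F$, (O1) and (O2) show that $Z$ meets $M$ and $i\ge\mu\ge j$. This covers (R1).

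If $Z$ meets $M$, it has no entry in $Q$. The outside predecessor would be in $M\cup Q$ and below all of $Z$, contrary to (O1). Dually, $Z$ has no exit in $P$. This covers (R2), and (R3) is clear.

Edges between children of a parallel node are not in $F$, so groups occur only in nodes that meet $M$. With (O3), it follows that inner nodes receive $+$ only if they meet $M$. This covers (R4).

Lines 1–4 take time $O(h\log h)$ by Lemma 10. For each edge between distinct letters, we find the lowest common ancestor and its two relevant children in time $O(\log h)$. This gives (R1) and the groups. For (R2), compute bottom-up, for each subtree, the least depth of such an ancestor over the edges that end in it, and over those that start in it. Edges at $\mathtt{src}$ or $\mathtt{snk}$ count as depth $-1$. The remaining work is linear by Lemma 11.

**Correctness**

*Claim 1. The output $\delta$ is tame. For every series node $Z$, the relations $\leadsto_\delta$ and $\leadsto_{D_Z}$ agree on non-extreme arcs.*

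The order of $\delta$ is $<$, and we have seen that inner nodes marked $+$ meet $M$. No node that meets $M$ is marked $?$. By (O3) and induction, no such node is nullable.

A nullable interval of children of $Z$ stems from $D_Z$, from (R3), from line 13, or from concatenating two nullable intervals. A $+$-arc stems from $D_Z$, from (R4), or from a mark on $Z_\mu$. Line 13 and a mark on $Z_\mu$ only contribute the extreme arc. This proves the second statement.

We check saturation top-down. Suppose that a mark on a proper ancestor $\beta$ of a canonical node $Y$ generates $\mathrm{last}(Y)\times\mathrm{first}(Y)$. By (1) and (O2), $Y$ meets $M$. Let $Z$ be the canonical parent of $Y$. If $\beta$ is above $Z$, then $Z$ is marked by induction, so we may assume $\beta\subseteq Z$. If $Z$ is parallel, $Y$ is marked in line 8 or 9. If $Z$ is a series node, then $Y=Z_\mu$. The nullable siblings between $Y$ and $\beta$, together with the arc of $\beta$, give $\mu\leadsto_{D_Z}\mu-1$. So $Y$ is marked in line 12.

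*Claim 2. The output $\delta$ fits $H$.*

By (R2), Lemma 12 and bottom-up induction, the entries and exits in $H$ of each canonical node are among its first and last letters, respectively. So $G(\delta)$ contains the edges of $H$ between letters and $\mathtt{src}$ or $\mathtt{snk}$. The other edges are provided by (R1), the groups, line 5 and line 13.

By (1), marks on inner nodes only generate edges in $(M\cup Q)\times(P\cup M)$. A concatenation that generates an edge from $P$ to $Q$ would have two children that avoid $M$, by (1), and this contradicts (O2). In the loop case, applying (1) to the root now shows that the split is respected. Within $P$ and within $Q$, all edges other than self-loops are forward. Hence every nontrivial strongly connected set meets $M$. The remaining conditions follow from Claim 1 and line 5.

Now let $\gamma$ fit $H$, with $G(\gamma)\subseteq G(\delta)$. We may assume that $\gamma$ is saturated.

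*Claim 3. The expression $\gamma$ is tame.*

Inner nodes marked $+$ are strongly connected, so they meet $M$. Suppose that a node that meets $M$ were nullable. Lemmas 4 and 2(2) would give an edge from $\mathtt{src}$ to $Q\cup\{\mathtt{snk}\}$, which is impossible. Since $M\subseteq\mathrm{first}(\gamma)$ by (S2), it follows that $M$ is an antichain of $<_\gamma$.

An edge $(u,v)$ of $G(\gamma)$ between distinct letters is forward exactly if it is not in $(M\cup Q)\times(P\cup M)$. Indeed, a non-forward edge is generated by a mark on an inner node, and lies in this product by Lemma 4. Conversely, suppose that a forward edge lies in the product, and extend $u<_\gamma v$ to a maximal chain. This chain is a path from $\mathtt{src}$ to $\mathtt{snk}$. By (S1) it has a letter of $M$ at or before $u$, and another at or after $v$, a contradiction.

The same description holds for $\delta$, which also fits $H$. Hence $F\subseteq{<_\gamma}\subseteq{<}$. The two orders agree on $M$. By Lemma 10 and its dual, they still agree after each insertion. So ${<_\gamma}={<}$.

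*Claim 4. $G(\delta)\subseteq G(\gamma)$.*

Fix a series node $Z$. In Lemma 12, choose $u$ maximal in $Z_i$ and $v$ minimal in $Z_j$. These are last and first letters of their nodes in both expressions. So reachability along a non-extreme arc is equivalent to the presence of a certain edge, or to a certain letter being an entry or exit of $Z$. These properties pass from $G(\gamma)$ to $G(\delta)$. By Claim 1, $\leadsto_\gamma$ is contained in $\leadsto_{D_Z}$ on non-extreme arcs. Lemma 11 yields
$$R_Z\subseteq{\leadsto_\gamma}\quad\Longrightarrow\quad D_Z\subseteq{\leadsto_\gamma}. \tag{2}$$

We now follow the algorithm and show three statements by induction:

- $D_Z\subseteq{\leadsto_\gamma}$ for every processed series node $Z$;
- a canonical node that is nullable right after it is processed is nullable in $\gamma$;
- a canonical node that receives $+$ is marked $+$ in $\gamma$.

The marks of line 5 are present in $\gamma$, since $\gamma$ fits $H$ and is saturated.

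At a series node, (R1) and (R2) lie in $\leadsto_\gamma$ by Lemma 12, and (R3) and (R4) do so by induction. Thus (2) applies. It transfers the nullability of $Z$, a mark on $Z$ and, by saturation, the mark of line 12.

At a parallel node $Z$, nullability comes from a child, and line 8 is covered by saturation. An edge of $H$ between two children is generated in $\gamma$ by a mark. By saturation, we may take this mark on a union of children of $Z$. Overlapping nodes are nested, so each group lies in one such marked union. This union generates all edges that the group generates in $\delta$. By saturation, the members of the group are marked in $\gamma$. This completes the induction.

By Lemma 12, applied bottom-up, the first and last sets of canonical nodes in $\delta$ are contained in those in $\gamma$. Hence $G(\gamma)$ has all edges of $G(\delta)$ between letters and $\mathtt{src}$ or $\mathtt{snk}$, and all edges between children of a series node. As $\delta$ is saturated, its other edges between letters are generated by marks on parallel nodes, groups or leaves, which we have accounted for. Finally, if $\delta$ is nullable, so is $\gamma$, by the induction or by the condition of line 13. □

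## 5 Descriptive SOREs

We now reduce an arbitrary SOA $A$ to flat SOAs of linear total size.

### 5.1 The SORE Algorithm

Let $V$ be a nonempty set of letters. Delete from $A[V]$ all edges that end in an entry of $V$. The weakly connected components of what remains are the *cells* of $V$. An *exit cell* is a cell that contains an exit of $V$.

Let $M(V)$ be the set of entries of $V$ in exit cells, $Q(V)$ the set of other letters in exit cells, and $P(V)$ the rest of $V$. This is a split of $V$, because all predecessors of a non-entry lie in its cell and $P(V)$ contains no exit of $V$.

The *parts* of $V$ are the nonempty sets among $P(V)$ and the sets $K\setminus M(V)$, where $K$ is an exit cell. They partition $V\setminus M(V)$. The part $P(V)$ can only be left through $M(V)$, and the other parts can only be entered from $M(V)$. This gives the following property.

**(P)** A path in $A[V]$ that leaves a part and returns to it meets $M(V)$.

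A set $B\subseteq V$ is *convex in $V$* if it contains every path of $A[V]$ whose ends are in $B$. Closed sets and convex sets are both preserved by intersection.

**Algorithm 2:** `Nest`$(U)$, for a nontrivial strongly connected set $U$

```
1  choose a centre z in U (see Section 5.2);
2  let V_1 = U, and let V_{i+1} be the part of V_i that contains z,
       until z is in M(V_t);
3  C := {z};
4  for i = t down to 1:
5      if C is not convex in V_i:
6          X := the least superset of C that is convex in V_i
                and closed for the split of V_i;
7          record X, with the split of V_i restricted to X;
8          call Nest on each nontrivial strongly connected component
               of A[X \ (C ∪ M(V_i))];
9          C := X;
```

We call the recorded sets *loops*. Lemma 15 below shows that they form a forest under inclusion, so we can speak of the children of a loop.

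For a SOA $G\supseteq A$ and a loop $X$, define the *quotient* $G_X$ as follows. Take $G[X]$, join $\mathtt{src}$ to the entries of $X$ in $G$, and join the exits to $\mathtt{snk}$. Then contract each child of $X$ to a new letter with a self-loop. The quotient $G_0$ arises from $G$ by contracting the maximal loops in the same way.

**Algorithm 3:** `FastSore`$(A)$

```
1  call Nest on each nontrivial strongly connected component of A;
2  run Flat2Sore on A_0, and on A_X for each loop X;
3  in the expression for A_0, recursively replace each new letter by the
       expression for its loop, keeping the marks of both;
4  return the result;
```

**Theorem 13** *Let $A$ be a SOA with $n\ge2$ letters and $m$ edges. Then `FastSore` returns a SORE $\delta$ that is descriptive of $\mathcal L(A)$, and $G(\delta)$ has the same strongly connected components as $A$. This holds for every choice of centres. With a deterministic choice, the running time is $O(m\log^2 n)$. With a randomized choice, the expected running time is $O(m\log n)$.*

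**Example 14** Take the sample $\{abd,acdcd,acdacd\}$ and the centre $d$. Then $V_1=\{a,b,c,d\}$, $V_2=\{b,c,d\}$ and $V_3=\{d\}$. In $V_2$, convexity adds $c$ to $\{d\}$. Closure adds $b$, although $b$ is on no cycle of $A[V_2]$. The loops are $V_2$ and $V_1$, and the result is $(a((b\mid c)d)^+)^+$.

### 5.2 Proof of Theorem 13

We begin with the structure of the loops.

**Lemma 15** *Any two loops are nested or disjoint, and the maximal loops are the nontrivial strongly connected components of $A$. Let $X$ be a loop, grown from $C$ in line 6, with recorded partition $(P,M,Q)$.*

1. *This partition is a split of $X$. Each child of $X$ lies in $P$ or in $Q$, and $A_X$ is flat with the induced split.*
2. *The set $C$ is a single letter or a child of $X$. Some path of $A[X]$ with both ends in $C$ leaves $C$ and meets $M$.*
3. *No proper subset of $X$ contains $C$, is closed, and is convex in $X$.*

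*Proof.* After round $i$, the current set is convex in $V_i$. As $U$ is strongly connected, the last loop recorded in `Nest`$(U)$ is $U$ itself. The children of $X$ are therefore $C$, if it is nontrivial, and the components of line 8. This proves the opening statement.

Let $X$ be recorded in round $i$. Condition (S1) is inherited from $V_i$ because $X$ is closed, and (S2) because $X\subseteq V_i$. For (S3), follow the path that exists in $V_i$. Either it stays in $X$, or there is a first edge with exactly one end in $X$. By closure, this end is the tail, which is then an exit of $X$.

If $C$ is a child, then $i<t$, and $C$ lies in the part $V_{i+1}$. The other children are strongly connected and avoid $M$. So each child lies in $P$ or in $Q$, and contracting the children preserves (S1)–(S3).

By line 8, a nontrivial strongly connected set of $A_X$ that avoids $M$ must contain the vertex that represents $C$. Then $i<t$, and some path in $A[V_i]$ leaves $C$ and returns to it without meeting $M(V_i)$. By (P), this path lies in $V_{i+1}$, where $C$ is convex. This contradiction proves statement 1.

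The path that triggers line 5 lies in $X$ by convexity. If $i=t$, it contains $z\in M$. Otherwise it must leave $V_{i+1}$, and it meets $M$ by (P). This proves statement 2.

Finally, a subset of $X$ that is closed and convex in $X$ is also closed and convex in $V_i$. So statement 3 follows from line 6. □

*Proof of Theorem 13.*

**Termination and running time** Parts are proper subsets, and so are the arguments of recursive calls. Hence the algorithm terminates. Let $\mathrm{vol}(U)$ be the sum of the degrees in $A$ of the letters of $U$.

*Claim 1. For a given centre, `Nest`$(U)$ takes time $O(\mathrm{vol}(U))$, apart from the recursive calls.*

We first compute the sets $V_i$ implicitly. The *level* of a letter is one plus its distance in $A[U]$ from the entries of $U$. Consider the letters of level at least $j$, with the edges of $A[U]$ whose heads have level greater than $j$. Call the weakly connected components of this graph *$j$-cells*.

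If $V$ is a union of $j$-cells, its entries are exactly its letters of level $j$, and so its cells are these $j$-cells. Thus $P(V)$ is again a union of $j$-cells, while all other parts are unions of $(j+1)$-cells.

For $j$ up to the level of $z$, let $K_j$ be the $j$-cell of $z$. Put $W_1=U$, and let $W_{j+1}$ be $K_j$ without its letters of level $j$. Contract each cell of $W_j$ in $A[W_j]$, and define the *rank* of a cell as its distance to an exit cell. The union of the cells of rank at least $r$ has as its exit cells precisely those of rank $r$. Hence the sequence $(V_i)$ consists, for $j=1,2,\dots$, of these unions for $r=0,\dots,\mathrm{rank}(K_j)$.

All $K_j$ are found by one undirected search from $z$ with decreasing $j$. An edge that is not yet available waits in a bucket for the level of its head. The cell $K_j$ has rank $0$ exactly if it has an edge that leaves $U$ or ends at a level less than $j$. A running minimum detects this.

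All edges between different cells of $W_j$ are incident with $W_j\setminus K_j$. So the other cells and all ranks are found in time $O(1+\mathrm{vol}(W_j\setminus K_j))$. The sets $W_j\setminus K_j$ are disjoint. In linear time we thus obtain, for each letter, the last $V_i$ that contains it and its class in the split of that set. We also obtain, for each $i<t$, whether $V_{i+1}$ lies in $P(V_i)$ or in $Q(V_i)$.

For lines 4–6, maintain a forward and a backward search from the current set within $A[V_i]$. Both only grow. An edge whose other end is outside $V_i$ waits in a bucket until that end appears. The current set is convex exactly if no other letter has been reached by both searches. In line 6, each such letter is added, and every added letter becomes a starting point of both searches.

For closure, keep a list of the members whose predecessors have not yet been added, and another for successors. All of $C$ lies in one class of the split of $V_i$. So line 6 empties the appropriate list, if any, and treats each new member according to its class.

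Every adjacency list is scanned a constant number of times. The sets in line 8 are disjoint, so their components are also found in linear total time. This proves Claim 1.

Call a set *large* if it has more than $|U|/2$ letters. Call a centre *good* if no component in line 8 is large.

*Claim 2. More than half of the letters of $U$ are good centres. One of them can be found deterministically in time $O(\mathrm{vol}(U)\log n)$.*

Consider all sets obtained from $U$ by repeatedly taking parts. Those that contain a large strongly connected set form a chain, since parts are disjoint. Let $V^*$ be the smallest of them, and let $U^*$ be its large strongly connected component.

Let $z\in U^*$, and suppose that round $i$ produces a large component $U'$. By (P), $U'$ lies in a part of $V_i$. This part belongs to the chain, so it contains $V^*$ and is $V_{i+1}$. The sets $U'$ and $U^*$ intersect. Their union is therefore strongly connected, lies in $V_{i+1}$, and contains $z$. Convexity gives $U'\subseteq C$, contrary to line 8. So all letters of $U^*$ are good.

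To find $U^*$, use binary search for the largest $j$ such that the letters of level at least $j$ contain a large strongly connected set. Let $W$ be the set $W_j$ for any letter of that set. Then $W$ contains the whole set, and so belongs to the chain. By the choice of $j$, the set $V^*$ is among $W,P(W),P(P(W)),\dots$. Compute the ranks in $W$, and use a second binary search. Each test is one computation of strongly connected components. This proves Claim 2.

The randomized version draws centres uniformly until one is good, testing each by Claim 1 before it makes any recursive call. It needs fewer than two trials in expectation.

With good centres, the recursion has depth $O(\log n)$, and calls at the same depth have disjoint arguments. So line 1 of `FastSore` takes time $O(m\log^2n)$, or expected time $O(m\log n)$.

There are fewer than $n$ loops. Each edge of $A$ between letters is assigned to the smallest loop that contains both ends, or to $A_0$. Beyond these edges, the quotients have a constant number of edges per vertex, so their total size is $O(m)$. They are built in time $O(m\log n)$ from lowest common ancestors in the forest of loops, in the same way as (R1) and (R2). By Theorem 8, the remaining work takes time $O(m\log n)$.

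**Correctness** Suppose that, in a SORE $\alpha$, every loop is a node marked $+$. Let $\alpha_X$ be the node $X$ with each child loop replaced by a leaf. This leaf is marked $+$, and also $?$ if the child is nullable. Define $\alpha_0$ likewise.

Any edge inside $X$ that is generated above $X$ is also generated by the mark on $X$. With Lemma 2(1), it follows that $G(\alpha)_X$ is $G(\alpha_X)$ without $(\mathtt{src},\mathtt{snk})$, and that $G(\alpha)_0=G(\alpha_0)$. Moreover, these quotients determine $G(\alpha)$. They give the first and last sets of all loops bottom-up, and an edge between two different vertices $Y,Y'$ of a quotient expands to $\mathrm{last}(Y)\times\mathrm{first}(Y')$.

This applies to the output $\delta$. The expressions substituted for new letters are not nullable, so the quotients of $G(\delta)$ are the graphs of the expressions returned by `Flat2Sore`. These fit the quotients of $A$. By induction, the entries and exits of each loop in $A$ are among its first and last letters, and therefore $A\subseteq G(\delta)$. Fitting also gives three further properties of $G(\delta)$.

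- (a) It respects the split of every loop.
- (b) Each nontrivial strongly connected set lies in a maximal loop.
- (c) For a loop $X$ with split $(P,M,Q)$, each nontrivial strongly connected subset of $X\setminus M$ lies in a child of $X$.

Property (b) proves the statement on strongly connected components.

Now let $A\subseteq G(\gamma)\subseteq G(\delta)$. Then $G(\gamma)$ inherits (a)–(c).

*Claim 3. Let $U$ be a nontrivial strongly connected set of $G(\gamma)$ inside a loop $X$. Then $\gamma$ has a node $\beta$ marked $+$ with $U\subseteq\beta\subseteq X$.*

Take $\beta$ from Lemma 2(3). By (b), it lies in the maximal loop that contains $X$. We descend from this loop to $X$.

Suppose that $\beta$ lies in a loop $Y\supsetneq X$ with split $(P,M,Q)$, and let $Y'\supseteq X$ be a child of $Y$. By Lemma 15(1), $U$ lies in $P$ or in $Q$. But $U$ meets both $\mathrm{first}(\beta)$ and $\mathrm{last}(\beta)$. So, by (a) and Lemma 4, $\beta$ avoids $M$. As $\beta$ is strongly connected, (c) puts it inside a child of $Y$, which must be $Y'$. This proves Claim 3.

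*Claim 4. Every loop is a node of $\gamma$ marked $+$.*

We use induction on the size of the loop. Let $X$ be grown from $C$. Then $C$ is strongly connected in $G(\gamma)$, by induction or because it is a single letter. Let $U$ be the strongly connected component of $G(\gamma)[X]$ that contains $C$. By Lemma 15(2), $U$ is nontrivial and meets the middle set of the split of $X$.

The node $\beta$ of Claim 3 is strongly connected and lies in $X$, so $\beta=U$. By Lemma 4, $U$ is closed. Being a strongly connected component of a supergraph of $A[X]$, it is convex in $X$. Lemma 15(3) now gives $U=X$, which proves Claim 4.

By Claim 4 and Lemma 2(4), each $G(\gamma)_X$ is the graph of a non-nullable SORE whose root is marked $+$. Since
$$A_X\subseteq G(\gamma)_X\subseteq G(\delta)_X,$$
this SORE fits $A_X$. Theorem 8 yields $G(\gamma)_X=G(\delta)_X$. The acyclic case of Theorem 8 yields $G(\gamma)_0=G(\delta)_0$ in the same way. The quotients determine both graphs, so $G(\gamma)=G(\delta)$. Hence $\delta$ is descriptive of $\mathcal L(A)$. □

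## 6 Conclusions and Further Work

A descriptive SORE can be computed within a polylogarithmic factor of the time needed to read the SOA. In particular, if a SOA has an equivalent SORE, `FastSore` finds one within the same bounds.

We do not know whether linear time is possible. The additional logarithm in the deterministic bound comes only from the search for a good centre. A deterministic linear-time method for that search would give time $O(m\log n)$ overall.

By Proposition 6, one has to choose between preserving the strongly connected components and preserving the successors of the source. We leave open whether the second choice also admits a near-linear algorithm.
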